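# The Radon Cumulative Distribution Transform Linearizes Small Deformations of Every Image

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subspace classifiers built on the Radon cumulative distribution transform (R-CDT) are exact for translations and isotropic scalings, but they are applied to data with far more general deformations. We prove that the R-CDT linearizes all Lipschitz deformations of every image. The image may be any probability measure on the unit disc. The relative errors of linear approximation at deformation sizes $1,\frac12,\frac14,\dots$ have a sum of squares bounded by an absolute constant, and the transform has an explicit derivative. For deformations of size $\varepsilon$, the remainder is $O(\varepsilon^{5/4})$ for square integrable images and $O(\varepsilon^{3/2})$ for images of bounded variation. All three estimates are optimal. They yield spanning sets for arbitrary deformations, and classification guarantees with margins of smaller order than the deformations themselves.

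## I. Introduction

Image classification often amounts to recognizing a template after an unknown deformation. If the deformed copies of each template lie near a low-dimensional subspace, then a few labeled examples suffice, and a new image can be classified by orthogonal projection.

There are two broad ways to obtain such subspaces. The first uses *tangent planes in pixel space* [13]. It requires smoothing, because an image with edges does not depend differentiably on its deformation [14]. The second uses *transport transforms*, such as the cumulative distribution transform (CDT) [3] and the R-CDT [2]. Shifat-E-Rabbi et al. [1] proposed a nearest subspace classifier in R-CDT space and justified it for convex groups of warps acting on Radon projections. They derived spanning sets for translation and isotropic scaling, left other deformations open, and asked for which problems the method works.

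Later work has extended this theory in several directions. Approximate spanning sets for affine maps were proposed in [5]. Normalized transforms give exact affine invariance and treat any remaining deformation as noise [6], as does the perturbation theory of linear optimal transport [7]. For the latter transform, a composition property valid for all images forces the deformation to be a translation and scaling [4]. For a general deformation of size $\varepsilon$, the available R-CDT estimates have order $\varepsilon$ [6], [8]. Such estimates bound the size of a class but say nothing about its flatness. First-order expansions of the CDT are known under continuity and positivity assumptions on the density [9]. Without such assumptions, even one-dimensional transport can be unstable under small shifts [11].

In this work we show that for the R-CDT no assumption on the image is needed.

### Our contributions

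- We prove a square-sum bound for the linearization error, with one constant for all images. The error is measured over all Lipschitz deformations simultaneously.
- We show that the R-CDT is differentiable at every image, and we find the optimal remainder exponents for square integrable images and for images of bounded variation.
- We deduce approximate convexity, linear separability and nearest subspace guarantees without any group assumption.

The formula for the derivative is familiar for smooth distributions [10], and it describes the velocity of sliced-Wasserstein curves at almost every time [12]. The form of our main estimate follows Dorronsoro [15] and Jones [16]. For a general Lipschitz map on a finite-dimensional space, such an estimate holds on average over the base point. Here it holds at every base point, over an infinite-dimensional set of deformations. The proof uses a stopping-time decomposition of the kind developed in [17] and a two-point argument related to Kaufman's [18].

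Section II reviews the transforms and Section III states the problem. Section IV gives the main theorems and the classifier, and Section V shows that the theorems are optimal. Sections VI and VII contain the discussion and conclusions. The longer proofs are in the appendices.

**Table I: Description of symbols**

| Symbol | Description |
|---|---|
| $\mu,\ \widehat\mu$ | Image and its R-CDT |
| $S,\ Z$ | Coordinates across and along a projection line |
| $v,\ \mu_v$ | Displacement field and deformed image |
| $D_\mu$ | Derivative of the R-CDT at $\mu$ |
| $\omega_\mu,\ \beta_\mu$ | Remainder and relative linearization error |

## II. Preliminaries

### A. Notation

An *image* is a compactly supported Borel probability measure on $\mathbb R^2$. A *template* is an image $\mu$ supported in the closed unit disc, which can always be arranged by translation and scaling. Let $X$ have law $\mu$, and put
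$$\xi_\theta=(\cos\theta,\sin\theta),\quad \xi_\theta^\perp=(-\sin\theta,\cos\theta),\quad S=X\cdot\xi_\theta,\quad Z=X\cdot\xi_\theta^\perp .$$
We write $W_r$ for the Wasserstein distances and $\mathscr F$ for the Fourier transform. The notation $A\lesssim B$ means $A\le CB$ with an absolute constant $C$, and $A\asymp B$ means $A\lesssim B\lesssim A$.

### B. The Cumulative Distribution Transform (CDT)

Let $U$ be a bounded real random variable with distribution function $F_U$. Its CDT with uniform reference is
$$q_U(u)=\inf\{t:F_U(t)\ge u\},\qquad 0<u<1.$$
Thus $q_U(u)\le t$ if and only if $u\le F_U(t)$.

**Property II-B.1** *(Contraction).* For $r=1,2,\infty$, we have $\|q_U-q_{U'}\|_r\le\|U-U'\|_r$. Moreover, $\|F_U-F_{U'}\|_1=\|q_U-q_{U'}\|_1$.

### C. Radon Cumulative Distribution Transform (R-CDT)

The R-CDT and the norm on transform space are
$$\widehat\mu(u,\theta)=q_S(u),\qquad \|f\|^2=\frac1\pi\int_0^\pi\!\!\int_0^1 f(u,\theta)^2\,du\,d\theta .$$
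Any reference density, with the weighted norm of [1], gives the same geometry after a change of variable.

**Property II-C.1** *(Composition).* For $a>0$ and $b\in\mathbb R^2$, the law of $aX+b$ has transform $a\widehat\mu+b\cdot\xi_\theta$.

**Property II-C.2** *(Embedding).* The sliced-Wasserstein distance satisfies $SW_2(\mu,\mu')=\|\widehat\mu-\widehat\mu'\|\le W_2(\mu,\mu')$.

## III. Generative Model and Problem Statement

For a Lipschitz field $v:\mathbb R^2\to\mathbb R^2$, let $\mu_v$ be the law of $X+v(X)$.

**Example 1** (Two dots). Let $\mu$ give equal mass to $\pm x$, and let $v(x_1,x_2)=\varepsilon(x_2,-x_1)$. For $u>\frac12$ we have $\widehat\mu_v=|x\cdot\xi_\theta+\varepsilon\,x\cdot\xi_\theta^\perp|$. Linearity fails where the projected dots exchange order, which happens on a small set of angles. For a general image, such exchanges occur at every angle and every scale.

**Definition III.1** (Generative model). Let $\mathcal V$ be a convex set of fields with $\operatorname{Lip}v\le\varepsilon$. The class $\mathbb S^{(k)}$ with template $\mu^{(k)}$ consists of the laws of
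$$a\,(X+v(X))+b,\qquad X\sim\mu^{(k)},\quad a>0,\quad b\in\mathbb R^2,\quad v\in\mathcal V .$$
We call $a$ the *scale* of the image.

**Definition III.2** (Classification problem). Given labeled images from each $\mathbb S^{(k)}$, construct subspaces $\widehat{\mathbb V}^{(k)}$ so that the nearest one identifies the class of a new image.

## IV. Proposed Solution

Define the linear map
$$D_\mu v(u,\theta)=\mathbb E\big[v(X)\cdot\xi_\theta\mid S=t\big]\Big|_{t=\widehat\mu(u,\theta)} .\tag{1}$$
If $\mu$ has density $\varphi$, this conditional expectation is the ratio of the Radon transforms of $\varphi\,v\cdot\xi_\theta$ and $\varphi$. We measure nonlinearity by
$$\omega_\mu(\varepsilon)=\sup_{\operatorname{Lip}v\le\varepsilon}\|\widehat\mu_v-\widehat\mu-D_\mu v\|,\qquad
\beta_\mu(\varepsilon)=\frac1\varepsilon\inf_L\sup_{\operatorname{Lip}v\le\varepsilon}\|\widehat\mu_v-\widehat\mu-Lv\| ,$$
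where $L$ ranges over linear maps from Lipschitz fields to transform space. Subtracting the translation $v(0)$ and using Property II-B.1 gives $\varepsilon\beta_\mu(\varepsilon)\le\omega_\mu(\varepsilon)\le2\varepsilon$.

**Theorem IV.1** (Every image). *There is an absolute constant $C$ such that every template satisfies*
$$\sum_{n\ge0}\beta_\mu(2^{-n})^2\le C .\tag{2}$$
*Moreover, $\omega_\mu(\varepsilon)=o(\varepsilon)$ as $\varepsilon\to0$.*

In particular, whatever the image, the relative error exceeds $\eta$ at no more than $C/\eta^2$ dyadic deformation sizes.

**Theorem IV.2** (Rates). *If the template $\mu$ has density $\varphi$, then for $0<\varepsilon\le1$,*
$$\omega_\mu(\varepsilon)\lesssim\|\varphi\|_{L^2}^{1/2}\,\varepsilon^{5/4},\qquad 
\omega_\mu(\varepsilon)\lesssim \operatorname{TV}(\varphi)^{1/2}\,\varepsilon^{3/2},$$
*where $\operatorname{TV}(\varphi)$ is the total mass of $|\nabla\varphi|$ on $\mathbb R^2$.*

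The proofs are in Appendices A–C. They combine two mechanisms. Where a projection has nearly constant density, exchanges of order average out. Where its density is large, the mass on a typical line is concentrated near one point, so it moves almost rigidly.

If $v=\sum_j c_jv_j$ with $\sum_jc_j=1$, and all these fields are $\varepsilon$-Lipschitz, then the definition of $\beta_\mu$ gives
$$\Big\|\widehat\mu_v-\sum_jc_j\widehat\mu_{v_j}\Big\|\le\Big(1+\sum_j|c_j|\Big)\,\varepsilon\beta_\mu(\varepsilon).\tag{3}$$
Write $\eta_k=\varepsilon\beta_{\mu^{(k)}}(\varepsilon)$. By Theorem IV.1, $\eta_k=o(\varepsilon)$.

**Corollary IV.3** (Convexity). *Every convex combination of transforms from $\mathbb S^{(k)}$ is within $2a\eta_k$ of the transform of a member of $\mathbb S^{(k)}$, where $a$ is the scale of that member. Suppose that any members of $\mathbb S^{(1)}$ and $\mathbb S^{(2)}$, with scales $a_1$ and $a_2$, have $SW_2$ distance greater than $2a_1\eta_1+2a_2\eta_2$. Then the transformed classes have disjoint convex hulls.*

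*Proof.* For weights $c_j$ and parameters $(a_j,b_j,v_j)$, take $a=\sum c_ja_j$, $b=\sum c_jb_j$ and $v=\sum (c_ja_j/a)v_j$. The first assertion follows from (3) and Property II-C.1. The second follows from the triangle inequality. ∎

### A. Training algorithm

There are two ways to form the subspace for class $k$. Here $\mu=\mu^{(k)}$.

i) *Known template and deformations.* If $\mathcal V\subset\operatorname{span}\{w_1,\dots,w_m\}$, set
$$\widehat{\mathbb V}^{(k)}=\operatorname{span}\{\widehat\mu,\ D_\mu w_1,\dots,D_\mu w_m,\ \cos\theta,\ \sin\theta\}.$$

ii) *Unknown template and deformations.* As in [1], take the span of $\cos\theta$, $\sin\theta$ and the transformed training images. Denote the unobserved fields of these images by $v_j$.

### B. Testing algorithm

A test image is assigned to the class whose subspace is nearest to its transform.

**Corollary IV.4.** *Consider an image in $\mathbb S^{(k)}$ with parameters $(a,b,v)$. In case (i), its transform is within $a\,\omega_{\mu^{(k)}}(\varepsilon)$ of $\widehat{\mathbb V}^{(k)}$. In case (ii), if $v=\sum c_jv_j$ with $\sum c_j=1$, it is within $a(1+\sum|c_j|)\eta_k$. The image is classified correctly whenever its distance to every other subspace exceeds this bound.*

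*If $\mathcal V$ is compact and $m$-dimensional, some choice of $m+1$ training images gives the bound $a(m+2)\eta_k$ for the whole class.*

*Proof.* The two bounds follow from Property II-C.1, the definition of $\omega_\mu$, and (3). For the last assertion, choose the vertices of a simplex of maximal volume in $\mathcal V$. Cramer's rule gives $|c_j|\le1$. ∎

### C. Large deformations

**Corollary IV.5.** *Consider finitely many classes. Let each be generated from a square integrable template by uniformly bi-Lipschitz homeomorphisms $g_\alpha=g_0+\sum_{i=1}^m\alpha_iw_i$ of the plane, $\alpha\in[0,1]^m$. Suppose the classes are at $SW_2$ distance at least $\Delta\in(0,1]$ from one another.*

*Sample $\alpha$ on a regular grid, and model each grid cell by the convex hull of the transforms at its vertices. Then nearest-cell classification makes no errors with $O(\Delta^{-4m/5})$ samples per class. The constant depends only on $m$, the bi-Lipschitz bound and the $L^2$ norms.*

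*Proof.* In a cell of side $h$, we have $g_{\alpha'}\circ g_\alpha^{-1}=\mathrm{id}+v$ with $\operatorname{Lip}v=O(h)$. The images have uniformly bounded diameters and $L^2$ norms. By Theorem IV.2 and (3), each transformed class is within Hausdorff distance $O(h^{5/4})$ of its model. Choose $h$ to make this less than $\Delta/2$. ∎

The Lipschitz estimate alone gives $O(\Delta^{-m})$.

## V. Optimality Results

**Theorem V.1.** *There are absolute constants $c,C>0$ with the following properties.*

*(a) For every positive sequence with $\sum_ja_j^2\le1$, there are a template $\mu$ and dyadic numbers $\varepsilon_1>\varepsilon_2>\cdots$ such that $\beta_\mu(\varepsilon_j)\ge ca_j$ for all $j$.*

*(b) For every sufficiently small $\varepsilon$, some template with $\|\varphi\|_{L^2}\le C$ has $\varepsilon\beta_\mu(\varepsilon)\ge c\,\varepsilon^{5/4}$.*

*(c) For every sufficiently small $\varepsilon$, some template with $\operatorname{TV}(\varphi)+\|\varphi\|_\infty\le C$ has $\varepsilon\beta_\mu(\varepsilon)\ge c\,\varepsilon^{3/2}$.*

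The proof is in Appendix D. Thus the power $2$ in (2) cannot be lowered, and no choice of linear map improves either exponent in Theorem IV.2.

## VI. Discussion

### Spanning sets for affine maps

Applying Theorem IV.1 to the field of Example 1 shows that $\partial_\theta\widehat\mu=\mathbb E[Z\mid S=\widehat\mu]$. Hence, for $v(x)=Ax$,
$$D_\mu v=(\xi_\theta\cdot A\xi_\theta)\,\widehat\mu+(\xi_\theta\cdot A\xi_\theta^\perp)\,\partial_\theta\widehat\mu .$$
The spanning sets for shear and anisotropic scaling in [5] contain the first term and omit the second. The two terms are in general of the same order.

### The role of the angles

Theorem IV.1 fails for a single projection, because of the instability studied in [11]. Let $S$ have the middle-thirds Cantor law on $[0,\frac12]$, and let $Z=\pm\frac12$ be symmetric and independent of $S$. Then $q_{S+\varepsilon Z}=q_{S-\varepsilon Z}$, so any derivative would vanish. For $\varepsilon=3^{-n}$, however, a fixed fraction of the mass moves a distance comparable to $\varepsilon$ into the gaps. Hence $\|q_{S+\varepsilon Z}-q_S\|_2\gtrsim\varepsilon$.

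### Limitations

Our results concern mass-preserving deformations in the plane, and they do not cover occlusion or discretization error. The classification guarantees require a margin, and the constants have not been optimized. For images that are only assumed bounded, we do not determine the best exponent. Theorems IV.2 and V.1 place it in $[5/4,3/2]$.

## VII. Conclusions

We have shown that subspace models in R-CDT space are correct to first order for every image and every Lipschitz deformation, and we have determined the optimal error bounds. This extends the justification of the classifier in [1] beyond convex groups of Radon-domain warps. Formula (1) supplies a spanning set for any prescribed family of deformations.

## Appendix A: Reduction to Strips

Fix $\theta\in[0,\pi)$. We use two grids: the intervals $2^{-n}[j,j+1)$ with $n\ge0$ and $j\in\mathbb Z$, and their translates by $\frac13$. Put
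$$\mu(I)=\mathbb P(S\in I),\qquad p(I)=\mu(I)/|I| .$$
Sums run over intervals with $\mu(I)>0$. In either grid, these cover a set of length at most $3$. Let $\mathbb E_I$ denote expectation given $S\in I$. Let $\nu_I$ and $V(I)\le1$ be the conditional law and variance of $Z$.

The *rescaled problem on $I$* is obtained by conditioning on $S\in I$ and replacing $S$ by $(S-\inf I)/|I|$. The variable $Z$ is unchanged. Call $y:[-1,1]\to\mathbb R$ *admissible* if $\operatorname{Lip}y\le\frac1{32}$ and $\mathbb E_Iy(Z)=0$. Then $|y|\le\frac1{16}$. In the rescaled problem, set
$$Y=y(Z),\qquad d=q_{S+Y}-q_S,\qquad G=F_{S+Y}-F_S,$$
$$U_0=\{u:\tfrac16\le q_S(u)\le\tfrac56\},\qquad e(I)=\sup_{y\text{ admissible}}\int_{U_0}d^2\,du .$$

Let $\Omega$ be the set of $(s,u)$ with $u\in U_0$ and $s$ strictly between $q_S(u)$ and $q_{S+Y}(u)$. Since $|d|\le\frac1{16}$, on $\Omega$ we have $s\in K:=[\frac5{48},\frac{43}{48}]$. Also, $u$ lies between $F_S(s)$ and $F_{S+Y}(s)$. Property II-B.1 and a computation of the area of $\Omega$ give, respectively,
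$$e(I)\le V(I),\qquad e(I)\le\sup_y\int_K|G| .\tag{A.1}$$

At length $\ell=2^{-n}$, endpoints from different grids are at least $\ell/3$ apart. So each $t$ lies in a grid interval $I_n(t)$ of length $\ell$, at distance at least $\ell/6$ from its endpoints. We use the first grid if both qualify. Define the linear map
$$L_nv(u,\theta)=\int v(t\xi_\theta+z\xi_\theta^\perp)\cdot\xi_\theta\;\nu_{I_n(t)}(dz),\qquad t=\widehat\mu(u,\theta).$$
The map $D_\mu$ has the same formula with $\nu_t$, the law of $Z$ given $S=t$. Therefore
$$|L_nv-D_\mu v|\le \operatorname{Lip}(v)\,W_1(\nu_{I_n(t)},\nu_t).\tag{A.2}$$

**Lemma A.1.** *If $\ell=2^{-n}$ and $\operatorname{Lip}v\le\varepsilon=\ell/32$, then*
$$\varepsilon^{-2}\|\widehat\mu_v-\widehat\mu-L_nv\|^2\lesssim\ell^2+\int_0^\pi\sum_{|I|=\ell}\mu(I)e(I)\,d\theta ,$$
*where the sum includes both grids.*

*Proof.* Constant fields are reproduced exactly, so assume $v(0)=0$. Then $W=v(X)\cdot\xi_\theta$ satisfies $|W|\le\varepsilon$. Let $I=I_n(q_S(u))$ and $t_I=\inf I$, and write $u=\mathbb P(S<t_I)+\mu(I)u'$. A superscript $I$ on $F$ or $q$ denotes conditioning on $S\in I$, so that $q_S(u)=q_S^I(u')$.

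For $t_I+\varepsilon<t<t_I+\ell-\varepsilon$,
$$F_{S+W}(t)=\mathbb P(S<t_I)+\mu(I)F^I_{S+W}(t).$$
Both $q_{S+W}(u)$ and $q^I_{S+W}(u')$ are within $\varepsilon$ of $q_S(u)$. They lie in this range of $t$ because $2\varepsilon<\ell/6$, and hence they are equal.

Let $y_0(z)=v(t_I\xi_\theta+z\xi_\theta^\perp)\cdot\xi_\theta$. On $\{S\in I\}$ we have $|W-y_0(Z)|\le\varepsilon\ell$. Similarly, $|L_nv-\mathbb E_Iy_0(Z)|\le\varepsilon\ell$. The function $y=(y_0-\mathbb E_Iy_0(Z))/\ell$ is admissible, and Property II-B.1 gives
$$|q_{S+W}(u)-q_S(u)-L_nv|\le\ell\,|d(u')|+2\varepsilon\ell,\qquad u'\in U_0 .$$
Square this and integrate, using $du=\mu(I)\,du'$. ∎

We next estimate $G$. Let $B$ be the Hilbert space $H^{-3/4}(\mathbb R)$, with
$$\|\sigma\|_B^2=\int|\mathscr F\sigma(\zeta)|^2(1+\zeta^2)^{-3/4}d\zeta .$$
Directly from this formula, $\|\sigma\|_B\lesssim|\sigma|(\mathbb R)$ and $\|\delta_z-\delta_{z'}\|_B^2\lesssim|z-z'|^{1/2}$.

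For a scalar or $B$-valued function $h$ on $[0,1)$, extended by zero, put
$$[h]^2=\int\|\mathscr Fh(\tau)\|^2(1+|\tau|)^{-1/2}d\tau .$$
For a function $f$ on $I$, let $f^I$ be $f$ minus its average over $I$, reparametrized to $[0,1)$. If each $h(t,\cdot)$ is a signed measure on $[-1,1]$, with total variation integrable in $t$, define
$$\Gamma_yh(s)=\int_0^1\!\!\int\big(\mathbf 1_{\{t+y(z)\le s\}}-\mathbf 1_{\{t\le s\}}\big)\,h(t,dz)\,dt .$$
For the constant family $h=\nu_I$, this equals $-\mathbb E_Iy(Z)=0$ on $K$. Consequently, if the law of $(S,Z)$ over $I$ is $c\,f(t,dz)\,dt$ for a constant $c$, then
$$G=\frac{c}{p(I)}\,\Gamma_yf^I\quad\text{on }K.\tag{A.3}$$

**Lemma A.2.** *Let $y$ be admissible.*

*(a) We have $\|\Gamma_yh\|_1\le\int_0^1|h(t,\cdot)|(\mathbb R)\,dt$ and $\|\Gamma_yh\|_2\lesssim[h]\lesssim\|h\|_{L^2(B)}$.*

*(b) For scalar $h$ and $z_0\in[-1,1]$, we have $\|\Gamma_y(h\delta_{z_0})\|_2^2\lesssim|y(z_0)|^{3/2}[h]^2$.*

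*(c) Within one grid, $\sum_{I\subset I_0}|I|\,[f^I]^2\lesssim\int_{I_0}\|f\|^2$.*

*Proof.* The $L^1$ bound follows from Fubini's theorem. For the $L^2$ bound, note that
$$\mathscr F(\Gamma_yh)(\tau)=\int\phi_\tau(z)\,\mathscr Fh(\tau)(dz),\qquad \phi_\tau(z)=\frac{e^{-i\tau y(z)}-1}{i\tau}.$$
Here $|\phi_\tau|\lesssim(1+|\tau|)^{-1}$ and $\operatorname{Lip}\phi_\tau\le1$. Extend $\phi_\tau$ to a function supported in $[-2,2]$ with the same bounds up to constants. Then
$$\|\phi_\tau\|_{H^{3/4}}\lesssim\|\phi_\tau\|_2^{1/4}\|\phi_\tau\|_{H^1}^{3/4}\lesssim(1+|\tau|)^{-1/4}.$$
Duality and Plancherel's theorem prove (a). For (b), use instead
$$|\phi_\tau(z_0)|^2\le\min\{y(z_0)^2,4\tau^{-2}\}\lesssim|y(z_0)|^{3/2}(1+|\tau|)^{-1/2}.$$

For (c), write $f^I=\sum_{j\ge0}h_j$, where $h_j$ collects the Haar terms on intervals of length $2^{-j}$. The primitive of $h_j$ has $L^2$ norm at most $2^{-j}\|h_j\|_2$. Hölder's inequality on the Fourier side gives $[h_j]\lesssim2^{-j/4}\|h_j\|_2$. By Cauchy–Schwarz,
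$$[f^I]^2\lesssim\sum_j2^{-j/4}\|h_j\|_2^2 .$$
Multiply by $|I|$ and sum over $I$. The energy of each Haar term of $f$ is counted with total weight at most $\sum_j2^{-j/4}$. ∎

## Appendix B: Proof of Theorem IV.1

By Lemma A.1, inequality (2) follows from the next statement. The five scales $2^{-n}>\frac1{32}$ are covered by $\beta_\mu\le2$.

**Main claim.** *For either grid, $\int_0^\pi\sum_I\mu(I)e(I)\,d\theta\lesssim1$.*

For each $\theta$ we partition the intervals of positive mass into trees. The first *roots* are those of length $1$. The tree $\mathcal T(R)$ of a root $R$ starts with $R$ and grows as follows.

- If both halves of $I\in\mathcal T(R)$ have density $p$ in $[p(R)/2,\,2p(R)]$, add both halves to the tree.
- Otherwise call $I$ a *leaf*, and make its halves of positive mass new roots.

Fix a root $R$. If $S$ lies in a leaf of $\mathcal T(R)$, let $\widetilde S$ be drawn uniformly from that leaf, using independent randomness. Otherwise put $\widetilde S=S$.

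Every grid subinterval of $R$ belongs to the tree or lies in a leaf. Its average density under $\widetilde S$ therefore lies in $[p(R)/2,2p(R)]$. Hence the law of $(\widetilde S,Z)$ over $R$ has the form
$$p(R)f(t,dz)\,dt,\qquad f_0(t):=f(t,[-1,1])\in[\tfrac12,2].$$
For $I\in\mathcal T(R)$, the events $\{S\in I\}$ and $\{\widetilde S\in I\}$ coincide. Put
$$A(I)=\sum_{\text{leaves }J\subset I}(|J|/|I|)^2 .$$

**Claim (1).** *For $I\in\mathcal T(R)$, we have $e(I)\lesssim\sup_y\|\Gamma_yf^I\|_2^2+V(I)^{1/3}A(I)$.*

*Proof of Claim (1).* Write $V=V(I)$ and $A=A(I)$. If $A\ge V^{2/3}$, the claim follows from (A.1). So assume $\sqrt A<V^{1/3}$.

Work in the rescaled problem, rescaling $\widetilde S$ in the same way. Then $\widetilde S$ has density in $[\frac14,4]$ on $[0,1)$, and
$$|S-\widetilde S|\le\sqrt A<V^{1/3},\qquad \mathbb E|S-\widetilde S|\le4A .\tag{B.1}$$
By Chebyshev's inequality and (B.1),
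$$|G(s)|\le\mathbb P(|Y|>V^{1/3})+\mathbb P(|S-s|\le V^{1/3})\lesssim V^{1/3}.$$
For $(s,u)\in\Omega$, use $|F_S(s)-u|\le|G(s)|$ and $u=F_{\widetilde S}(q_{\widetilde S}(u))$ to obtain
$$\begin{aligned}\tfrac14|s-q_S(u)|&\le|F_{\widetilde S}(s)-F_{\widetilde S}(q_S(u))|\\&\le|F_{\widetilde S}(s)-F_S(s)|+|G(s)|+4|q_{\widetilde S}(u)-q_S(u)| .\end{aligned}\tag{B.2}$$
Each term on the right is $\lesssim V^{1/3}$. Thus $|d|\lesssim V^{1/3}$ on $U_0$.

Now integrate (B.2) over $\Omega$, whose sections have lengths at most $|G(s)|$ and $|d(u)|$. Property II-B.1 and (B.1) give
$$\int_{U_0}d^2=2\iint_\Omega|s-q_S(u)|\,ds\,du\lesssim\int_KG^2+V^{1/3}A .$$
Let $\widetilde G=F_{\widetilde S+Y}-F_{\widetilde S}$. Then $\|G-\widetilde G\|_1\le8A$ and $G^2\le\widetilde G^2+2|G||G-\widetilde G|$. Hence
$$\int_KG^2\lesssim\int_K\widetilde G^2+V^{1/3}A .$$
By (A.3), $\widetilde G=\frac{p(R)}{p(I)}\Gamma_yf^I$ on $K$, and this ratio is at most $2$. ∎

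**Claim (2).** $\sum_{I\in\mathcal T(R)}\mu(I)e(I)\lesssim\mu(R)V(R)^{1/4}$.

*Proof of Claim (2).* Put
$$z_0=\mathbb E_RZ,\qquad w(I)=\mathbb E_I(Z-z_0)^2,\qquad f_1=f-f_0\delta_{z_0}.$$
Then $V(I)\le w(I)\le4$, and every admissible $y$ satisfies $|y(z_0)|\le w(I)^{1/2}$. Claim (1) and Lemma A.2(a),(b) give
$$e(I)\lesssim[f_1^I]^2+w(I)^{1/3}a(I),\qquad a(I):=[f_0^I]^2+A(I).$$

For the first term, $f_1(t)=\int(\delta_z-\delta_{z_0})f(t,dz)$. By Lemma A.2(c) and Jensen's inequality,
$$\sum_I|I|[f_1^I]^2\lesssim\int_R\|f_1\|_B^2\lesssim|R|\,\mathbb E_R|Z-z_0|^{1/2}\le|R|V(R)^{1/4}.$$

For the second term, every $I_0\in\mathcal T(R)$ satisfies
$$\sum_{I\in\mathcal T(R),\,I\subset I_0}|I|a(I)\lesssim|I_0| .\tag{B.3}$$
Indeed, Lemma A.2(c) handles $f_0$, and a leaf $J$ contributes at most $2|J|$ to $\sum|I|A(I)$.

The maximal intervals of the tree with $w(I)>\lambda$ are disjoint and have total mass at most $\mu(R)V(R)/\lambda$. Their total length is thus at most $|R|\min\{1,2V(R)/\lambda\}$. Apply (B.3) to each of them and integrate over $\lambda$:
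$$\sum_I|I|w(I)^{1/3}a(I)\lesssim|R|\int_0^\infty\min\Big\{1,\frac{2V(R)}\lambda\Big\}\lambda^{-2/3}d\lambda\lesssim|R|V(R)^{1/3}.$$
Since $\mu(I)\le2p(R)|I|$ and $V(R)\le1$, the claim follows. ∎

For $k\in\mathbb Z$, let $\mathcal R_k$ be the set of roots with $2^k\le p(R)<2^{k+1}$.

**Claim (3).** *Every family $\mathcal F\subset\mathcal R_k$ satisfies $\sum_{R\in\mathcal F}|R|\lesssim\big|\bigcup_{R\in\mathcal F}R\big|$.*

*Proof of Claim (3).* Fix a root $R$ and write $x_I=p(I)/p(R)$. A leaf $J$ of $\mathcal T(R)$ has a half on which $x\notin[\frac12,2]$, so that $(1-\sqrt x)^2>\frac1{12}$. Use the identity $\sqrt x=\frac{1+x}2-\frac12(1-\sqrt x)^2$ and the bound $x_J\le2$. The halves $J_\pm$ then satisfy
$$\sum_\pm|J_\pm|\sqrt{x_{J_\pm}}\le|J|\Big(\frac{1+x_J}2-\frac1{48}\Big)\le\frac{71}{72}\,|J|\,\frac{1+x_J}2 .$$
The leaves are disjoint, so $\sum_J|J|(1+x_J)/2\le|R|$. Thus the sum of $|R'|\sqrt{p(R')}$ over the next generation of roots is at most $\frac{71}{72}|R|\sqrt{p(R)}$. Iterating gives
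$$\sum_{\text{roots }R'\subset R}|R'|\sqrt{p(R')}\le72\,|R|\sqrt{p(R)} .$$
Apply this to the maximal members of $\mathcal F$. ∎

So far $\theta$ has been fixed. We now use the fact that all projections come from one image.

Let $X'$ be an independent copy of $X$. When $X\ne X'$, the line through them has three representations $\{x:x\cdot\xi_\theta=t\}$ with $\theta\in[-\pi,2\pi)$. Let $\Lambda$ be the expected counting measure of these pairs $(t,\theta)$. It has mass at most $3$. Define
$$M(t,\theta)=\sup_{r>0}r^{-2}\Lambda([t-r,t+r]\times[\theta-r,\theta+r]).$$
The Hardy–Littlewood maximal inequality for finite measures [19] gives $|\{M>\lambda\}|\lesssim1/\lambda$.

**Claim (4).** *For $\theta\in[0,\pi)$ and $t\in I$, we have $p(I)^2V(I)^2\le16M(t,\theta)$.*

*Proof of Claim (4).* Assume $V=V(I)>0$. Given that both points project into $I$, we have $\mathbb E(Z-Z')^2=2V$ and $|Z-Z'|\le2$. Hence $|Z-Z'|\ge\sqrt V$ with conditional probability at least $V/4$.

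On this event, their line has coordinates $(t',\theta')$ with
$$|\theta'-\theta|\le\arctan(|I|/\sqrt V),\qquad |t'-t|\le|I|+|\theta'-\theta|.$$
Both quantities are at most $r=2|I|/\sqrt V$. Therefore $M(t,\theta)\ge r^{-2}\mu(I)^2V/4=p(I)^2V^2/16$. ∎

*Proof of the main claim.* Let $E_{k,\lambda}$ be the set of $(t,\theta)$ such that, at angle $\theta$, the point $t$ lies in some $R\in\mathcal R_k$ with $V(R)>\lambda$. At each angle, the union of $\mathcal R_k$ has length at most $\min\{3,2^{-k}\}$. Together with Claim (4), this gives
$$|E_{k,\lambda}|\lesssim\min\{1,\ 2^{-k},\ 4^{-k}\lambda^{-2}\}.$$
By Claim (3),
$$\int_0^\pi\sum_{R\in\mathcal R_k}\mu(R)V(R)^{1/4}d\theta\lesssim2^k\int_0^1|E_{k,\lambda}|\,\lambda^{-3/4}d\lambda\lesssim\begin{cases}2^k,&k\le0,\\2^{-k/8},&k>0.\end{cases}$$
For $k>0$ we have split the integral at $\lambda=2^{-k/2}$. Summing over $k$ and using Claim (2) proves the main claim, and hence (2). ∎

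It remains to identify the derivative. By the main claim, the right side in Lemma A.1 tends to zero as $n\to\infty$. For each $\theta$, martingale convergence in the two grids shows that $\nu_{I_n(t)}\to\nu_t$ weakly, for almost every $t$ under the law of $S$. The distances in (A.2) therefore tend to zero, and they are bounded by $2$. Dominated convergence gives
$$\sup_{\operatorname{Lip}v\le1}\|L_nv-D_\mu v\|\to0 .$$
Choosing $n$ with $2^{-n-6}<\varepsilon\le2^{-n-5}$ yields $\omega_\mu(\varepsilon)=o(\varepsilon)$. ∎

## Appendix C: Proof of Theorem IV.2

Since $\varphi$ has unit mass on the unit disc, $\|\varphi\|_2\gtrsim1$ and $\operatorname{TV}(\varphi)\gtrsim1$. It therefore suffices to treat $\varepsilon=\ell/32$ with $\ell=2^{-n}$.

Fix a grid. Put $g(t,z)=\varphi(t\xi_\theta+z\xi_\theta^\perp)$, and let $\bar g$ be its average in $t$ over the grid intervals of length $\ell$. Define
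$$N(\theta)=\min\big\{\|g-\bar g\|_{L^2(\mathbb R;B)},\ \|g-\bar g\|_{L^1(\mathbb R^2)}\big\}.$$
By (A.1) and (A.3), $\mu(I)e(I)\le|I|\sup_y\|\Gamma_yg^I\|_{L^1(K)}$. Lemma A.2(a) and Cauchy–Schwarz give
$$\sum_{|I|=\ell}\mu(I)e(I)\lesssim N(\theta).$$

Next let $p(t)=\int g(t,z)\,dz$ and $t\in I$. If $y$ is $1$-Lipschitz and $\mathbb E_Iy(Z)=0$, then $|y|\le2$ on $[-1,1]$, and
$$p(t)\int y\,d(\nu_t-\nu_I)=\int y\,(g-\bar g)(t,z)\,dz\lesssim\|(g-\bar g)(t,\cdot)\|_B .$$
Take the supremum over $y$ and use $W_1\le2$. This gives
$$\sum_{|I|=\ell}\int_IW_1(\nu_I,\nu_t)^2p(t)\,dt\lesssim N(\theta).$$
Lemma A.1 and (A.2) now yield
$$\varepsilon^{-2}\omega_\mu(\varepsilon)^2\lesssim\ell^2+\sum_{\text{grids}}\int_0^\pi N(\theta)\,d\theta .\tag{C.1}$$

In either of the two norms, Jensen's inequality gives
$$\|g-\bar g\|\le2\sup_{|h|\le\ell}\|g(\cdot+h,\cdot)-g\|.$$
In $L^1$ this is at most $2\ell\operatorname{TV}(\varphi)$, which proves the second estimate.

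For the first estimate, use $|e^{ih\tau}-1|^2\le2\ell|\tau|$ to obtain
$$N(\theta)^2\lesssim\ell\iint|\tau|\,|\mathscr F\varphi(\tau\xi_\theta+\zeta\xi_\theta^\perp)|^2(1+\zeta^2)^{-3/4}\,d\tau\,d\zeta .$$
Let $Q(r)=\int_0^\pi|\mathscr F\varphi(r\xi_\theta)|^2d\theta$. Since $|\mathscr F\varphi|$ is even, integration over $\theta$ replaces the squared Fourier transform by $Q(\sqrt{\tau^2+\zeta^2})$. For each $\zeta$,
$$\int|\tau|\,Q\big(\sqrt{\tau^2+\zeta^2}\big)\,d\tau=2\int_{|\zeta|}^\infty rQ(r)\,dr\lesssim\|\varphi\|_2^2 .$$
The weight in $\zeta$ is integrable, so $\int_0^\pi N\lesssim\sqrt\ell\,\|\varphi\|_2$. Substituting in (C.1) finishes the proof. ∎

## Appendix D: Proof of Theorem V.1

Let $v(x)=\varepsilon(x_2,-x_1)$, so that $v(X)\cdot\xi_\theta=\varepsilon Z$. Put
$$\Delta_\varepsilon(\mu)=\|\widehat\mu_v+\widehat\mu_{-v}-2\widehat\mu\| .$$
For $\varepsilon\le1$, the definition of $\beta_\mu$ and Property II-C.2 give
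$$\Delta_\varepsilon(\mu)\le2\varepsilon\beta_\mu(\varepsilon),\qquad|\Delta_\varepsilon(\mu)-\Delta_\varepsilon(\mu')|\le5W_2(\mu,\mu').\tag{D.1}$$

Fix a probability measure $\kappa$ with a smooth radial density that is positive exactly on $\{|x|<\frac34\}$. Let $H$ be the distribution function of its projection. Fix $\gamma\in(0,1)$ with
$$16\gamma\le\min_{|t|\le3/5}H'(t),\qquad 12\gamma\max H'\le1 .$$
Consider random templates
$$\mu=b\kappa+w\sum_{i=1}^n\delta_{x_i}+\rho,\qquad b>0,\quad w=\gamma b\varepsilon,\quad1\le n\le\gamma/\varepsilon .$$
The $x_i$ are independent samples of $\kappa$. The deterministic measure $\rho$ has mass $1-b-nw$ and is supported in the union of $\{|x|\le\frac1{10}\}$ and a finite set $P$.

**Claim.** *There is an absolute $c_0>0$ such that, if $\varepsilon$ is small enough in terms of $|P|$, then $\Delta_\varepsilon(\mu)\ge c_0\varepsilon\sqrt{nw}$ with probability at least $c_0$.*

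*Proof of the claim.* Let $(S_i,Z_i)$ be the coordinates of $x_i$. Call $(i,\theta)$ *good* if both of the following hold.

- We have $\frac18\le|S_i|\le\frac12$ and $|Z_i|\ge\frac18$.
- Neither another $x_j$ nor any mass of $\rho$ projects within $3\varepsilon$ of $S_i$.

The first condition has a fixed positive probability. Given $x_i$, the other samples violate the second with probability at most $6\varepsilon n\max H'\le\frac12$. Under the first condition, $\rho$ excludes an event of probability $O(\varepsilon|P|)$. Thus the expected fraction of good pairs is bounded below. This fraction is at most $1$, so it is $\gtrsim1$ with probability $\gtrsim1$.

Fix a good pair and put $\sigma=\sqrt{1+\varepsilon^2}$. Since $\kappa$ is radial, there is a constant $c_1$ such that, for $|t-S_i|\le\varepsilon$,
$$F_S(t)=c_1+bH(t)+w\mathbf 1_{\{t\ge S_i\}},\qquad F_{S\pm\varepsilon Z}(t)=c_1+bH(t/\sigma)+w\mathbf 1_{\{t\ge S_i\pm\varepsilon Z_i\}} .$$
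At $u=c_1+bH(S_i)+\alpha w$ with $0<\alpha<1$, we have $q_S(u)=S_i$. The two deformed quantiles are, in some order,
$$\sigma H^{-1}\big(H(S_i)+\alpha\gamma\varepsilon\big),\qquad\sigma H^{-1}\big(H(S_i)-(1-\alpha)\gamma\varepsilon\big).$$
Indeed, both points are within $\varepsilon/16+O(\varepsilon^2)$ of $S_i$, while the atom has moved by at least $\varepsilon/8$.

The second difference is therefore $(2\alpha-1)\gamma\varepsilon/H'(S_i)+O(\varepsilon^2)$. Its square has integral $\gtrsim w\varepsilon^2$ over this interval of $u$. At a given angle, distinct good atoms occupy disjoint intervals. Summing and averaging over $\theta$ proves the claim. ∎

*Proof of (b) and (c).* Take $n=\lfloor\gamma/\varepsilon\rfloor$, so that $nw\asymp b$. Let $\rho$ be a multiple of a fixed smooth density supported in $\{|x|\le\frac1{10}\}$. Spread each atom uniformly over a disc of radius $\eta\varepsilon$, where $\eta$ is a small absolute constant.

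By (D.1), this changes $\Delta_\varepsilon$ by at most $5\eta\varepsilon\sqrt{nw}$. The probability that any two discs meet is $O(n^2\eta^2\varepsilon^2)=O(\eta^2)$. Hence some configuration has disjoint discs and $\Delta_\varepsilon\gtrsim\varepsilon\sqrt b$. The discs have height $\asymp b/\varepsilon$, so
$$\|\varphi\|_2^2\lesssim1+b^2/\varepsilon,\qquad\operatorname{TV}(\varphi)+\|\varphi\|_\infty\lesssim1+b/\varepsilon .$$
Take $b=\sqrt\varepsilon$ for (b) and $b=\varepsilon$ for (c). ∎

*Proof of (a).* Start from $\mu_0=\kappa$ and $b_0=1$. Suppose $\mu_{j-1}$ is $b_{j-1}\kappa$ plus finitely many atoms, which we take as $\rho$. For a small dyadic $\varepsilon_j$, set
$$n_j=\lfloor\gamma a_j^2/\varepsilon_j\rfloor,\qquad b_j=\frac{b_{j-1}}{1+\gamma n_j\varepsilon_j},\qquad w_j=\gamma b_j\varepsilon_j ,$$
and form $\mu_j$ as above. Since $\sum a_j^2\le1$, we have $b_j\ge e^{-1}$. Thus $n_jw_j\asymp a_j^2$ when $\varepsilon_j$ is small.

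This step replaces $n_jw_j\kappa$ by an empirical measure of the same mass. Hence $W_2(\mu_j,\mu_{j-1})\to0$ in probability as $\varepsilon_j\to0$. By the claim, we can choose $\varepsilon_j$ and the sample so that
$$\Delta_{\varepsilon_j}(\mu_j)\ge c_2a_j\varepsilon_j,\qquad W_2(\mu_j,\mu_{j-1})\le\frac{c_2}{10}\,2^{-j}\min_{i<j}a_i\varepsilon_i ,$$
where $c_2>0$ is absolute and the second condition is imposed for $j\ge2$. The $\mu_j$ converge in $W_2$ to a template $\mu$. By (D.1), $\Delta_{\varepsilon_j}(\mu)\ge c_2a_j\varepsilon_j/2$, and so $\beta_\mu(\varepsilon_j)\ge c_2a_j/4$ for every $j$. ∎
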